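\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\newcommand{\bj}{{\bf j}}
\newcommand{\bl}{{\bf l}}
\newcommand{\op}{{\rm op}}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal polynomial rates in nonparametric regression for sparsely observed functional covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study regression of a scalar response on a random curve which is recorded with noise at a Poisson number of time points with mean $m$. The regression function is supersmooth and otherwise unrestricted. We show that it can be estimated at a polynomial rate even for $m=1$, where no curve can be recovered, and we determine the minimax exponents. Let the variances of the scores decay like $j^{-a}$. For arbitrary covariate distributions of this regularity and fixed $m$, the minimax risk is $n^{-(a-1)/(2a+1)+o(1)}$. For Gaussian covariates with unknown mean and covariance we find the exponent for every $m$. It increases from $(a-1)/(2a)$ to $(a-1)/a$ through infinitely many phase transitions, and it is attained without knowledge of $a$.
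\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d.~with
\begin{equation}\label{eq:model} Y_i \,=\, g(X_i)+\varepsilon_i\,, \end{equation}
where $X_i$ is a continuous random function on $[0,1]$ with distribution $P$, $E(\varepsilon_i\mid X_i)=0$ and $E(\varepsilon_i^2\mid X_i)\le\sigma^2$. The curves are latent. Along with $Y_i$ one only observes
\begin{equation}\label{eq:obs} (T_{il},Z_{il})\,,\qquad Z_{il}\,=\,X_i(T_{il})+\eta_{il}\,,\qquad l=1,\ldots,N_i\,. \end{equation}
Here $N_i$ is Poisson distributed with known mean $m\ge1$, which may depend on $n$. The $T_{il}$ are uniform on $[0,1]$, and the $\eta_{il}$ are identically distributed, centered and sub-Gaussian. All $N_i$, $T_{il}$, $\eta_{il}$ and $(X_i,\varepsilon_i)$ are independent. We wish to estimate $g:L_2([0,1])\to\mathbb R$ under the loss $\|\hat g-g\|_P^2=\int(\hat g-g)^2dP$.

The effect of such discrete sampling is well understood for the mean and the covariance of $X_i$, see \cite{YMW05,CY11,ZW16}. The rates change from a sparse to a dense regime when $m$ passes a power of $n$. For linear $g$ the optimal rates from complete curves are due to \cite{HH07,CY12}. Their counterpart for all sampling frequencies was found only recently in \cite{YY26}, and for scalar responses it has a single phase transition.

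For nonparametric $g$ of finite smoothness, polynomial rates are impossible even if the curves are completely observed \cite{M12,M16,AMP25}. Jirak, Kneip, Meister and Pahl \cite{JKMP25} show that the situation changes when the Fr\'echet derivatives of all orders are uniformly bounded. Their local polynomial estimator attains a polynomial pointwise rate if the variances of the scores decay like $\exp(-cj^\gamma)$ with $\gamma$ sufficiently large. Polynomial rates are also known under holomorphy \cite{RWZ24} and under decay conditions on the interactions of the scores \cite{JM26}. In \cite{HWZ26} the minimax exponent of a holomorphy class is found for a known uniform product design. In all these results the scores of the curves are available without error. The consistency results of \cite{FFL16} for discretized curves concern grids which become dense. When $m$ stays bounded in (\ref{eq:obs}), neither the scores of a curve nor the distances between curves can be estimated consistently, so none of these methods applies. We are not aware of a convergence rate for a fully nonparametric $g$ in that situation.

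We prove that the supersmoothness condition of \cite{JKMP25} yields polynomial rates from the data (\ref{eq:obs}) for every $m\ge1$. The variances of the scores only need to decay like $j^{-a}$ for some $a>1$. For fixed $m$ and a nonparametric class of distributions $P$, the minimax risk is $n^{-(a-1)/(2a+1)}$ up to a factor $n^{o(1)}$. For Gaussian $P$ with unknown mean and covariance it is, up to such a factor and uniformly in $m$,
\begin{equation}\label{eq:rate}
r_{n,m}(a)\,:=\,\max\Big\{n^{-(a-1)/a}\,,\ \sup_{k\ge1}\,(nm^k)^{-\beta_k}\Big\}\,,\qquad \beta_k\,:=\,\frac{k(a-1)+1}{2ka+1}\,.
\end{equation}
The first term is the rate for complete curves, and its exponent agrees with that of \cite{HWZ26}. The $k$th term in the supremum is caused by interactions of order $k$. Infinitely many of these terms dominate for some $m$. For Brownian motion the rate is $n^{-1/4}$ with one point per curve on average, and it reaches $n^{-1/2}$ at $m=n^{1/4}$.

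Several ingredients have precedents. Sums over distinct time points are used for covariances in \cite{YMW05} and in the ridge estimator of \cite{YY26}. Corrected normal equations for polynomial regression with errors in variables appear in \cite{CS98}. Unbiased estimation of polynomials of growing degree under Poisson sampling is familiar from entropy estimation \cite{WY16}. Sparse polynomial spaces for analytic maps go back to \cite{CDS11}, and a blockwise Taylor expansion like that in Lemma \ref{L:gen} is used in \cite{LZ26}.

The estimators are constructed in Section \ref{Meth} and analysed in Section \ref{UB}. Section \ref{LB} contains the lower bounds. In Section \ref{Rates} we describe the optimal rates and treat non-random $N_i$. Section \ref{Proofs} collects the proofs.

\section{Methodology}\label{Meth}

We write $\|x\|$ for the norm of $L_2([0,1])$ and $\|\cdot\|_p$ for the $L_p$-norm of a random variable. The Euclidean norm of an array is $|\cdot|$, and $\|\cdot\|_\op$ is the supremum of a multilinear form over unit vectors. For $L,\rho>0$ let ${\cal G}$ be the class of all
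\begin{equation}\label{eq:G}
g(x)\,=\,\sum_{k\ge0}\frac1{k!}\,g^{(k)}(0;x,\ldots,x)\qquad\mbox{with}\qquad \|g^{(k)}(0;\cdot)\|_\op\,\le\,L\rho^k\,.
\end{equation}
Then $\|g^{(k)}(x;\cdot)\|_\op\le L\rho^ke^{\rho\|x\|}$ for all $x$. By Taylor's formula, a function which satisfies condition (4.1) of \cite{JKMP25} on a ball coincides there with a function of the form (\ref{eq:G}) with $\rho=1$. Every continuous polynomial belongs to ${\cal G}$ for large $L$.

Fix $a>1$, $C_0\ge1$ and an orthonormal basis $\{\varphi_j\}$ of continuous functions with $\|\varphi_j\|_\infty\le C_0$. We drop the index $i$ for a generic observation and always assume that
\begin{equation}\label{eq:tails}
\big\|\,\|X\|_\infty\big\|_p\le C_0\sqrt p\,,\qquad \|\eta\|_p\le\tau\sqrt p\,,\qquad p\ge1\,.
\end{equation}
Let ${\cal D}_a$ consist of all such $P$ with
\begin{equation}\label{eq:Da}
\Big\|\Big(\sum_{j\ge J}\langle X,\varphi_j\rangle^2\Big)^{1/2}\Big\|_p\,\le\,C_0\sqrt p\,J^{(1-a)/2}\,,\qquad p,J\ge1\,.
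\end{equation}
Let ${\cal D}_a^G$ consist of all Gaussian $P$ with (\ref{eq:tails}) whose covariance operator $\Gamma$ satisfies
\begin{equation}\label{eq:link}
C_0^{-1}\Lambda\,\le\,\Gamma\,\le\,C_0\Lambda\,,\qquad \Lambda:=\sum_jj^{-a}\,\varphi_j\otimes\varphi_j\,.
\end{equation}
The $\varphi_j$ need not be eigenfunctions of $\Gamma$, and the mean $\mu$ need not be smooth.

\begin{ex}\label{ex1}
For suitable $C_0$, the class ${\cal D}_2^G$ contains Brownian motion when $\varphi_j(t)=\sqrt2\sin((j-1/2)\pi t)$. With the cosine basis it contains the stationary Ornstein-Uhlenbeck processes, and ${\cal D}_3$ contains every distribution on a bounded set of Lipschitz functions. The centered members of ${\cal D}_a^G$ satisfy (\ref{eq:Da}) with a larger constant.
\end{ex}

Put $x_j:=\langle x,\varphi_j\rangle$, and $x_\bj:=x_{j_1}\cdots x_{j_k}$ for a tuple $\bj=(j_1,\ldots,j_k)$. In sums over tuples, $k\ge0$ denotes their length. Least squares requires the values of the monomials $x_\bj$ at $X_i$. We replace them by
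\begin{equation}\label{eq:U}
U_i[x_\bj]\,:=\,m^{-k}\sum_{l_1,\ldots,l_k\le N_i\ \rm distinct}\ \prod_{q=1}^kZ_{il_q}\,\varphi_{j_q}(T_{il_q})\,,\qquad U_i[1]:=1\,,
\end{equation}
and extend $U_i$ linearly to all polynomials in finitely many scores. Let $\nabla^rh$ be the array of all $r$th order partial derivatives of $h$ with respect to the scores, and let $S:=1+\|X\|_\infty^2+E\eta^2$.

\begin{lem}\label{L:U}
For every polynomial $h$ we have $E(U[h]\mid X,\varepsilon)=h(X)$ and
$$E\big(U[h]^2\mid X,\varepsilon\big)\,\le\,\sum_{r\ge0}\frac{S^r}{r!\,m^r}\,|\nabla^rh(X)|^2\,.$$
\end{lem}

Thus ${\cal Y}(h):=n^{-1}\sum_iY_iU_i[h]$ is unbiased for $\int gh\,dP$. Only curves with $N_i\ge k$ contribute to a monomial of degree $k$, and for $m=1$ their proportion is of order $1/k!$. It will turn out that the factorials in (\ref{eq:G}) compensate for this loss.

Both estimators below are set to zero whenever they are not well defined. At the end they are truncated to $[-M_n,M_n]$, where $M_n:=\exp\{(\log n)^{3/4}\}$.

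\paragraph{Gaussian covariates.} Write $\pi(\bj):=j_1\cdots j_k$ and
$$\omega_a(\bj):=k!\cdot\max_qj_q\cdot\pi(\bj)^{a-1}\,,\qquad {\cal I}(a,R):=\{\bj:\omega_a(\bj)\le R\}\,,$$
with $\omega_a(\emptyset)=1$. This set is finite and closed under permuting and deleting entries. Estimate the mean, the covariance and the decay exponent by
$$\hat\mu_j:=\frac1n\sum_iU_i[x_j]\,,\qquad \hat\Gamma_{jl}:=\frac1n\sum_iU_i[x_jx_l]-\hat\mu_j\hat\mu_l\,,\qquad \hat a:=-\frac{\log\hat\Gamma_{\ell\ell}}{\log\ell}\,,$$
where $\ell:=\lceil\log n\rceil$. If $\hat a>1$, put
$$\hat{\cal I}:={\cal I}\big(\hat a,\,r_{n,m}(\hat a)^{-(1-\delta_n)}\big)\,,\qquad \delta_n:=(\log\log n)^{-1/2}\,.$$
Let $\hat{\cal P}$ be the span of the $x_\bj$, $\bj\in\hat{\cal I}$, and let $\hat P$ be the distribution $N(\hat\mu,\hat\Gamma)$ for the scores involved. The estimator $\hat g_1$ is the truncation of the solution $\tilde g\in\hat{\cal P}$ of the normal equations
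\begin{equation}\label{eq:normal}
\int\tilde g\,h\,d\hat P\,=\,{\cal Y}(h)\qquad\mbox{for all }h\in\hat{\cal P}\,.
\end{equation}
It depends only on the data, the basis and $m$.

\paragraph{General covariates.} Now the higher moments of $P$ have to be estimated as well. Put $D:=n^{1/(2a+1)}$, $B_l:=\{2^l,\ldots,2^{l+1}-1\}$ and
$${\cal L}:=\big\{\bl\in\mathbb N_0^k:\ k\ge0,\ k!\,2^{(a-1)(l_1+\cdots+l_k)}\le D^{a-1}\big\}\,,\qquad {\cal J}:=\bigcup_{\bl\in{\cal L}}B_{l_1}\times\cdots\times B_{l_k}\,.$$
Let $\xi:=(x_\bj/k!)_{\bj\in{\cal J}}$ and ${\cal M}:=n^{-1}\sum_iU_i[\xi\xi^\dagger]$. For an arbitrarily small $\gamma_0>0$, the estimator $\hat g_2$ is the truncation of $\hat\theta^\dagger\xi$, where
\begin{equation}\label{eq:ridge}
\hat\theta\,:=\,({\cal M}+\lambda I)^{-1}{\cal Y}(\xi)\,,\qquad \lambda:=n^{\gamma_0}D^{-a}\,.
\end{equation}
Within each degree, this penalty is proportional to the multinomial Tikhonov penalty of \cite{JKMP25}.

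\section{Asymptotic Upper Bounds}\label{UB}

Constants $c,C>0$ depend only on $a,C_0,L,\rho,\sigma,\tau,\gamma_0$ and on their subscripts. We write $A\preceq B$ if $A\le C_\gamma n^\gamma B$ for every $\gamma>0$. All tuples used below have length at most $K:=\max\{k:k!\le n\}$, and $C^K\le C_\gamma(K!)^\gamma$ shows that $C^K\preceq1$.

By (\ref{eq:tails}) we have $Ee^{t\|X\|}\le Ce^{Ct^2}$, so that $E\,g(X)^21\{|g(X)|>M_n\}\le C/n$. Hence, for any event ${\cal E}$, the truncation $\hat g$ of an estimator $\tilde g$ satisfies
\begin{equation}\label{eq:clip}
E\|\hat g-g\|_P^2\,\preceq\,E\,1_{\cal E}\|\tilde g-g\|_P^2+\Pr({\cal E}^c)+n^{-1}\,.
\end{equation}

Consider first $P\in{\cal D}_a^G$. Put $R:=1/r_{n,m}(a)$ and ${\cal I}:={\cal I}(a,R)$, and let ${\cal P}$ be the span of the $x_\bj$, $\bj\in{\cal I}$. The largest index which occurs in ${\cal I}$ is $J:=\lfloor R^{1/a}\rfloor$. The space ${\cal P}$ is invariant under translation and differentiation.

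The rescaled scores $W_j:=j^{a/2}(x_j-\mu_j)$ have a covariance matrix $B$ with $C_0^{-1}I\le B\le C_0I$. Let $H_\bj$ be the Wick product of $W_{j_1},\ldots,W_{j_k}$, that is, the derivative $\partial_{t_{j_1}}\cdots\partial_{t_{j_k}}$ of $\exp(t^\dagger W-t^\dagger Bt/2)$ at $t=0$. The $H_\bj$, $\bj\in{\cal I}$, span ${\cal P}$. Wick products of different degrees are orthogonal, and for symmetric arrays $b$,
\begin{equation}\label{eq:wick}
\Big\|\sum_{\bj\in\mathbb N^k}b_\bj H_\bj\Big\|_P^2\,=\,k!\,\langle b,B^{\otimes k}b\rangle\ \in\ k!\,|b|^2\cdot[C_0^{-k},C_0^k]\,,
\end{equation}
see \cite[Chapter 3]{J97}. The next two lemmas bound the bias and the variance.

\begin{lem}\label{L:app}
For $g\in{\cal G}$ and $R'\ge1$ there is $f$ in the span of the $x_\bj$, $\bj\in{\cal I}(a,R')$, such that $\|f\|_P+\|\nabla f\|_P\le C$ and $\|g-f\|_P^2\le C_\gamma (R')^{\gamma-1}$ for all $\gamma\in(0,1)$.
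\end{lem}

\begin{lem}\label{L:var}
Let $\pi_r(\bj)$ be the product of the $r$ largest entries of $\bj$. Then
\begin{equation}\label{eq:comb}
r!\,m^{-r}\,\pi_r(\bj)^a\,\pi(\bj)\,\le\,n/R\qquad\mbox{for all }\bj\in{\cal I},\ 0\le r\le k\,,
\end{equation}
and
$$\sum_{\bj\in{\cal I}}\frac1{k!}\,E\big\{(1+Y^2)\,U[H_\bj]^2\big\}\,\preceq\,n/R\,.$$
\end{lem}

The inequalities (\ref{eq:comb}), one for each $r$, are the origin of the terms in (\ref{eq:rate}).

It remains to control the effect of using $\hat P$ in (\ref{eq:normal}). From now on let $W=(W_j)_{j\le J}$ and
$$d:=\frac1n\sum_iU_i[W]\,,\qquad \Delta:=\frac1n\sum_iU_i[WW^\dagger]-B\,,\qquad \Theta:=|d|+\Big(\sum_{(j,l)\in{\cal I}}\Delta_{jl}^2\Big)^{1/2}\,.$$
The estimated mean and covariance of $W$ are $d$ and $B+\Delta-dd^\dagger$. Moreover let
$$\Xi:=\sup\Big\{\Big|{\cal Y}(h)-\int gh\,dP\Big|:\ h\in{\cal P},\ \|h\|_P\le1\Big\}\,.$$
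By (\ref{eq:wick}) and the Cauchy-Schwarz inequality, $\Xi^2\le C_0^K\sum_{\bj\in{\cal I}}|{\cal Y}(H_\bj)-E{\cal Y}(H_\bj)|^2/k!$. Since $H_{(j)}=W_j$ and $H_{(j,l)}=W_jW_l-B_{jl}$, Lemma \ref{L:var} gives
\begin{equation}\label{eq:XiTheta}
E\,\Xi^2+E\,\Theta^2\,\preceq\,1/R\,.
\end{equation}

\begin{lem}\label{L:cov}
We have $\Pr[\|\Delta\|_\op>1/(4C_0)]\le Cn^{-2}$. Every deterministic $f\in{\cal P}$ satisfies $E\|\Delta\nabla_Wf\|_P^2\le CR^{-1}\|\nabla f\|_P^2$, where $\nabla_W$ is the gradient with respect to $W$.
\end{lem}

Let ${\cal E}$ be the event on which $\|\Delta\|_\op$ and $\Theta$ are both at most $1/(4C_0)$. Then $\Pr({\cal E}^c)\preceq1/R$ by (\ref{eq:XiTheta}) and Lemma \ref{L:cov}. On ${\cal E}$ the matrix $(\hat\Gamma_{jl})_{j,l\le J}$ is positive definite, so we may regard $\hat P$ as a distribution of the first $J$ scores.

\begin{lem}\label{L:pert}
On ${\cal E}$ and for $n\ge C$ we have ${\cal I}(a,R^{1-2\delta_n})\subseteq\hat{\cal I}\subseteq{\cal I}$. Furthermore, for all $f,h\in{\cal P}$,
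$$\|h\|_P\preceq\|h\|_{\hat P}\,,\qquad \Big|\int fh\,d(\hat P-P)\Big|\,\preceq\,\big(\Theta\|f\|_P+\|\Delta\nabla_Wf\|_P\big)\,\|h\|_P\,.$$
\end{lem}

In the last bound $\Delta$ enters only through the pairs in ${\cal I}$ and through its action on the gradient of $f$. This matters because $\|\Delta\|_\op^2$ need not be as small as $1/R$.

Take $f$ from Lemma \ref{L:app} with $R'=R^{1-2\delta_n}$. On ${\cal E}$ the function $h:=\tilde g-f$ lies in $\hat{\cal P}\subseteq{\cal P}$, and (\ref{eq:normal}) yields
$$\|h\|_{\hat P}^2\,=\,\Big({\cal Y}(h)-\int gh\,dP\Big)+\int(g-f)h\,dP-\int fh\,d(\hat P-P)\,.$$
Lemma \ref{L:pert} now gives $\|h\|_P\preceq\Xi+\|g-f\|_P+\Theta+\|\Delta\nabla_Wf\|_P$. Each term has a second moment $\preceq1/R$, by (\ref{eq:XiTheta}) and Lemmas \ref{L:app} and \ref{L:cov}. Together with (\ref{eq:clip}) this proves

\begin{theo}\label{T:1}
For every $\gamma>0$ and all $m\ge1$,
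$$\sup_{P\in{\cal D}_a^G}\ \sup_{g\in{\cal G}}\ E\|\hat g_1-g\|_P^2\,\le\,C_\gamma\,n^\gamma\,r_{n,m}(a)\,.$$
\end{theo}

Now let $P\in{\cal D}_a$. Put $\theta:=(g^{(k)}(0;\varphi_{j_1},\ldots,\varphi_{j_k}))_{\bj\in{\cal J}}$, $\Sigma:=\int\xi\xi^\dagger dP$ and $\zeta:={\cal Y}(\xi)-\int g\xi\,dP$.

\begin{lem}\label{L:gen}
We have $|\theta|^2\preceq D$, $\|g-\theta^\dagger\xi\|_P^2\preceq D^{1-a}$, $E|\zeta|^2\preceq D/n$ and $\Pr[\|{\cal M}-\Sigma\|_\op>\lambda/2]\le Cn^{-2}$.
\end{lem}

Suppose that $\|{\cal M}-\Sigma\|_\op\le\lambda/2$. The error $e:=\hat\theta-\theta$ solves
$$({\cal M}+\lambda I)e\,=\,\zeta+\int(g-\theta^\dagger\xi)\,\xi\,dP-({\cal M}-\Sigma+\lambda I)\theta\,.$$
Multiplying by $e^\dagger$ we obtain
$$\|e^\dagger\xi\|_P^2+\frac\lambda2|e|^2\,\le\,|e|\Big(|\zeta|+\frac{3\lambda}2|\theta|\Big)+\|g-\theta^\dagger\xi\|_P\,\|e^\dagger\xi\|_P\,.$$
Hence $\|e^\dagger\xi\|_P^2\le C(|\zeta|^2/\lambda+\lambda|\theta|^2+\|g-\theta^\dagger\xi\|_P^2)$. As $D/n=D^{-2a}$, the right side has an expectation $\preceq n^{\gamma_0}D^{1-a}$. By (\ref{eq:clip}) we arrive at

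\begin{theo}\label{T:2}
For all $m\ge1$,
$$\sup_{P\in{\cal D}_a}\ \sup_{g\in{\cal G}}\ E\|\hat g_2-g\|_P^2\,\le\,C\,n^{2\gamma_0-(a-1)/(2a+1)}\,.$$
\end{theo}

No small ball condition and no lower bound on the eigenvalues is involved in Theorem \ref{T:2}.

\section{Lower Bounds}\label{LB}

In this section $\eta\sim N(0,\tau^2)$ and $\varepsilon\sim N(0,\sigma^2)$ with $\tau,\sigma>0$, and $\varepsilon$ is independent of $X$. We fix an integer $k\ge1$, on which the constants may depend. The integer $J$ is now a free parameter and $D:=J^k$.

If $u\in(\mathbb R^J)^{\otimes k}$ has independent standard normal entries or independent symmetric signs, then
\begin{equation}\label{eq:tensor}
\Pr\big[\|u\|_\op>C_1\sqrt J\big]\,\le\,1/8
\end{equation}
for some $C_1=C_1(k)\ge1$. This is classical. The unit sphere has a $1/(2k)$-net with at most $(1+4k)^J$ points, $\|u\|_\op$ is at most twice the maximum over $k$-tuples of net points, and a sub-Gaussian union bound applies.

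Let $P\in{\cal D}_a^G$ have the principal components $(\lambda_j,\psi_j)$. By (\ref{eq:link}) and the min-max principle, $C_0^{-1}\le j^a\lambda_j\le C_0$. Split the vector $V$ of the standardized scores $\langle x-\mu,\psi_j\rangle/\sqrt{\lambda_j}$, $J<j\le(k+1)J$, into blocks $V^{(1)},\ldots,V^{(k)}$ of length $J$. Put
$$g_\theta(x)\,:=\,\big\langle\theta,V^{(1)}\otimes\cdots\otimes V^{(k)}\big\rangle\,,\qquad \theta\in(\mathbb R^J)^{\otimes k}\,.$$
The map $\theta\mapsto g_\theta$ is an isometry into $L_2(P)$. As $\|\mu\|\le C_0$, there is $c_1>0$ such that $g_\theta\in{\cal G}$ whenever $\|\theta\|_\op\le c_1J^{-ka/2}$. Let $I(\theta)$ be the Fisher information matrix of the data of one subject.

\begin{lem}\label{L:fisher}
If $\|\theta\|_\op\le c_1J^{-ka/2}$, then $\tr I(\theta)\le CD\min\{1,(mJ^{-a})^k\}$.
\end{lem}

The lemma covers the whole conditional distribution of $Y$ given the measurements, which carries more information than its mean.

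Let $s:=c_1J^{-(ka+1)/2}/(2C_1)$ and $\chi(t):=\min\{1,(2-t)_+\}$. Consider the prior density $q^2$, where
$$q(\theta)\ \propto\ \exp\{-|\theta|^2/(4s^2)\}\cdot\chi\big(\|\theta\|_\op/(C_1s\sqrt J)\big)\,.$$
It is supported on the set in Lemma \ref{L:fisher}. By (\ref{eq:tensor}) the cut-off retains at least $7/8$ of the normal mass. Since $\|\cdot\|_\op$ is $1$-Lipschitz, it follows that $\int|\nabla q|^2\le CD/s^2$. The multivariate van Trees inequality \cite{GL95} states that every estimator $\hat\theta$ satisfies
$$\int E_\theta|\hat\theta-\theta|^2q^2\,d\theta\,\ge\,D^2\Big/\Big(n\int\tr I(\theta)\,q^2\,d\theta+4\int|\nabla q|^2d\theta\Big)\,.$$
Here the right side is at least
$$c\,J^k\big/\big(n\min\{1,m^kJ^{-ka}\}+J^{ka+1}\big)\,.$$
We apply this to the coefficients of the projection of $\hat g$ onto $\{g_\theta\}$. The choices $J=\lceil(nm^k)^{1/(2ka+1)}\rceil$ and $J=\lceil n^{1/(ka+1)}\rceil$ give

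\begin{theo}\label{T:3}
For every $P\in{\cal D}_a^G$, which may be known, and all $k,m\ge1$,
$$\inf_{\hat g}\ \sup_{g\in{\cal G}}\ E\|\hat g-g\|_P^2\,\ge\,c_k\max\Big\{(nm^k)^{-\beta_k}\,,\ n^{-\frac{k(a-1)+1}{ka+1}}\Big\}\,.$$
\end{theo}

In the class ${\cal D}_a$ there is a further obstacle. A change of $g$ of degree $k$ can be masked by a change of $P$ which affects no moments of order below $2k$. This leads to a larger bound.

\begin{theo}\label{T:4}
For fixed $m$ and every $k\ge1$,
$$\inf_{\hat g}\ \sup_{P\in{\cal D}_a}\ \sup_{g\in{\cal G}}\ E\|\hat g-g\|_P^2\,\ge\,c_{k,m}\,n^{-(a-1+1/k)/(2a+1)}\,.$$
\end{theo}

Finally, it is essential for bounded $m$ that the distribution of $N_i$ has unbounded support.

\begin{prop}\label{P:1}
Let $P$ be the Wiener measure, and suppose that $N_i\le m$ almost surely for an integer $m\ge1$. Then there is $g\in{\cal G}$ with $\|g\|_P^2\ge\exp\{-Cm\log(m+1)\}$ such that the data have the same distribution under $g$ and $-g$. In particular, the minimax risk is at least $\exp\{-Cm\log(m+1)\}$ for every $n$.
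\end{prop}

\section{Optimal Polynomial Convergence Rates}\label{Rates}

The representation
\begin{equation}\label{eq:beta}
\beta_k\,=\,\beta_\infty+\frac{a+1}{2a(2ka+1)}\,,\qquad \beta_\infty:=\frac{a-1}{2a}\,,
\end{equation}
shows that $\beta_k$ decreases and $k\beta_k$ increases. Therefore
\begin{equation}\label{eq:k0}
(nm^k)^{-\beta_k}\,\le\,n^{\beta_{k_0}-\beta_\infty}\,(nm^{k_0})^{-\beta_{k_0}}\qquad\mbox{for }k\ge k_0\,.
\end{equation}
So, up to a factor $n^\gamma$, finitely many $k$ determine $r_{n,m}(a)$, uniformly in $m$. The second exponent in Theorem \ref{T:3} tends to $(a-1)/a$ as $k\to\infty$. Combining the four theorems we obtain the main result.

\begin{theo}\label{T:main}
Let the errors be normal as in Section \ref{LB}. Then, uniformly in $m\ge1$,
$$\inf_{\hat g}\ \sup_{P\in{\cal D}_a^G}\ \sup_{g\in{\cal G}}\ E\|\hat g-g\|_P^2\,=\,n^{o(1)}\,r_{n,m}(a)\,.$$
For fixed $m$ this equals $n^{-(a-1)/(2a)+o(1)}$, whereas
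$$\inf_{\hat g}\ \sup_{P\in{\cal D}_a}\ \sup_{g\in{\cal G}}\ E\|\hat g-g\|_P^2\,=\,n^{-(a-1)/(2a+1)+o(1)}\,.$$
\end{theo}

For $m=n^\nu$ the Gaussian minimax risk is $n^{-\kappa(\nu)+o(1)}$ with
$$\kappa(\nu)\,=\,\min\Big\{\frac{a-1}a\,,\ \inf_{k\ge1}(1+k\nu)\beta_k\Big\}\,.$$
By (\ref{eq:beta}), the lines with the indices $k$ and $k+1$ intersect at
$$\nu_k\,=\,\frac{a+1}{(a-1)\{2k(k+1)a+2k+1\}+1}\,,$$
and this sequence decreases strictly to zero. Hence the $k$th line is the lowest one on $[\nu_k,\nu_{k-1}]$. Since $\kappa(\nu)\to\beta_\infty<(a-1)/a$ as $\nu\downarrow0$, all but finitely many $\nu_k$ are phase transitions. The fewer points are recorded, the higher is the order of the least favourable interactions. For Brownian motion and Ornstein-Uhlenbeck processes the exponent is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cccccc}
$\nu$ & $0$ & $\cdots$ & $[\frac1{30},\frac3{56}]$ & $[\frac3{56},\frac1{10}]$ & $[\frac1{10},\frac14]$ & $[\frac14,\infty)$\\ \hline
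$\kappa(\nu)$ & $\frac14$ & $\cdots$ & $\frac5{17}(1+4\nu)$ & $\frac4{13}(1+3\nu)$ & $\frac13(1+2\nu)$ & $\frac12$
\end{tabular}
\end{center}

The Gaussian part of Theorem \ref{T:main} remains true for non-random $N_i=m$, provided that $m\ge3\log n/\log\log n$. Indeed, the lower bound uses only $\|N\|_p\le C_pm$. For the upper bound, draw Poisson variables $N_i'$ with mean $m':=\max\{1,m/\log n\}$ and keep the first $\min\{N_i',m\}$ points of the $i$th curve. This reproduces the Poisson model outside an event of probability at most $n(em'/m)^m\preceq n^{-2}$, and $r_{n,m'}(a)\preceq r_{n,m}(a)$ by (\ref{eq:k0}). By Proposition \ref{P:1} the order of this requirement cannot be reduced, as no polynomial rate exists for Brownian motion when $N_i=m=o(\log n/\log\log n)$.

We have not determined the factors $n^{o(1)}$, nor the exponent for ${\cal D}_a$ when $m$ grows like a power of $n$.

\section{Proofs}\label{Proofs}

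We use two auxiliary facts. First, $G:=E(1+Y^2\mid X)\le1+\sigma^2+L^2e^{2\rho\|X\|}$, so that (\ref{eq:tails}) implies
\begin{equation}\label{eq:GS}
\|G\,S^r\|_2\,\le\,C^{r+1}\,r!\,,\qquad r\ge0\,.
\end{equation}
Second, let $A_1,\ldots,A_n$ be i.i.d.~symmetric matrices of dimension at most $Cn$. Assume that $\|EA_1^2\|_\op\le w$ and $\|\,\|A_1\|_\op\|_p\le C_pb$ for all $p$. Then, for every $\gamma>0$,
\begin{equation}\label{eq:bern}
\Pr\Big[\Big\|\frac1n\sum_iA_i-EA_1\Big\|_\op>n^\gamma\Big(\sqrt{w/n}+b/n\Big)\Big]\,\le\,C_\gamma n^{-2}\,.
\end{equation}
To see this, replace $A_i$ by zero if its norm exceeds $bn^{\gamma/2}$. By Markov's inequality with large $p$, this alters the sum with probability at most $C_\gamma n^{-2}$, and it alters the mean by at most $C_\gamma b/n$. The matrix Bernstein inequality \cite[Theorem 1.4]{T12} bounds the probability that the centered truncated sum has a norm above $t$ by
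$$Cn\exp\big\{-t^2/(2nw+4bn^{\gamma/2}t/3)\big\}\,.$$
Take $t=n^\gamma(\sqrt{nw}+b)/2$.

\begin{proof}[Proof of Lemma \ref{L:U}]
Condition on $(X,\varepsilon)$. The pairs $(T_l,Z_l)$ are i.i.d.~and independent of $N$, whose $k$th factorial moment is $m^k$. Hence
\begin{equation}\label{eq:mecke}
E\sum_{l_1,\ldots,l_k\ \rm distinct}\ \prod_qf_q(T_{l_q},Z_{l_q})\,=\,m^k\prod_qEf_q(T_1,Z_1)
\end{equation}
for integrable $f_q$. As $EZ_1\varphi_j(T_1)=\langle X,\varphi_j\rangle$, the first claim follows.

Let $\Omega_{jl}:=EZ_1^2\varphi_j(T_1)\varphi_l(T_1)=\int\varphi_j\varphi_l\,(X^2+E\eta^2)$, so that $0\le\Omega\le SI$. Sort the terms of $U[x_\bj]U[x_{\bj'}]$ by the partial matching between the positions of $\bj$ and $\bj'$ which records the coinciding time points. By (\ref{eq:mecke}), a matching with $r$ pairs contributes $m^{-r}$, times one entry of $\Omega$ for each pair, times the scores of $X$ at all unmatched positions. Each such matching arises $r!$ times when the product rule is applied in $\langle\nabla^rx_\bj,\Omega^{\otimes r}\nabla^rx_{\bj'}\rangle$. By bilinearity,
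$$E\big(U[h]^2\mid X,\varepsilon\big)\,=\,\sum_r\frac1{r!\,m^r}\,\big\langle\nabla^rh(X),\Omega^{\otimes r}\nabla^rh(X)\big\rangle\,,$$
which gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:app}]
Put $\bar g_\bj:=E\,g^{(k)}(X;\varphi_{j_1},\ldots,\varphi_{j_k})$ and
$$f\,:=\,\sum_{\bj\in{\cal I}(a,R')}\frac1{k!}\,\bar g_\bj\,\pi(\bj)^{-a/2}H_\bj\,.$$
We may assume that $g$ depends on finitely many scores. Indeed, composing $g$ with the projection onto the first scores preserves ${\cal G}$, and dominated convergence applies to $g$ and to the finitely many coefficients of $f$. The same sum over all tuples is then the Hermite expansion of $g$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\sum_{j_1}\bar g_{(j_1,\ldots,j_k)}^2\,\le\,C\rho^{2k}\qquad\mbox{for all }j_2,\ldots,j_k\,.
\end{equation}
We use (\ref{eq:wick}) and the bound $1\le(\omega_a(\bj)/R')^{1-\gamma}$ for the omitted tuples. By symmetry we may place the largest entry first, at the cost of a factor $k$. Thus
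\begin{align*}
\|g-f\|_P^2&\,\le\,(R')^{\gamma-1}\sum_{k\ge1}\frac{C_0^k}{(k!)^\gamma}\sum_{\bj\in\mathbb N^k}\bar g_\bj^2\,\big(\max_qj_q\big)\,\pi(\bj)^{-1-\gamma(a-1)}\\
&\,\le\,C(R')^{\gamma-1}\sum_{k\ge1}\frac{k\,C_0^k\rho^{2k}}{(k!)^\gamma}\Big(\sum_jj^{-1-\gamma(a-1)}\Big)^{k-1}\,,
\end{align*}
and the series converges. The derivative $\partial H_\bj/\partial W_l$ is the sum of the Wick products obtained by deleting one entry equal to $l$. So (\ref{eq:wick}) and (\ref{eq:bessel}) also give
$$\|\nabla f\|_P^2\,\le\,C\sum_{k\ge1}\frac{C_0^{k-1}\rho^{2k}}{(k-1)!}\Big(\sum_jj^{-a}\Big)^{k-1}\,\le\,C\,.$$
Finally $\|f\|_P\le\|g\|_P+\|g-f\|_P\le C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:var}]
Put $p_0:=1/(a-1)$ and $p_r:=(a+1)/(a-1+1/r)\ge1$ for $r\ge1$. Since $1+p_r=1/\beta_r$, the definition of $R$ implies
$$R^{p_r}\,\le\,m^r\,n/R\qquad\mbox{for all }r\ge0\,.$$
For $r=0$, (\ref{eq:comb}) follows from $\pi(\bj)\le R^{p_0}$. For $r\ge1$ we have $\max_qj_q\ge\pi_r^{1/r}$, and so
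$$R\,\ge\,r!\cdot\pi_r^{a-1+1/r}\cdot(\pi/\pi_r)^{a-1}\,.$$
All three factors are at least $1$. Raising this inequality to the power $\max\{p_0,p_r\}$ gives $m^rn/R\ge r!\,\pi_r^{a+1}(\pi/\pi_r)$, which is (\ref{eq:comb}).

Let $\bj\setminus Q$ be the tuple with the positions in $Q$ deleted. Then
$$|\nabla^rH_\bj|\,\le\,r!\,\pi_r(\bj)^{a/2}\sum_{\#Q=r}|H_{\bj\setminus Q}|\,.$$
A Gaussian polynomial $h$ of degree $k$ satisfies $\|h\|_4\le3^{k/2}\|h\|_2$, see \cite[Theorem 5.10]{J97}. With (\ref{eq:wick}) this yields $\|\,|\nabla^rH_\bj|^2\|_2\le C^k(r!)^2(k-r)!\,\pi_r(\bj)^a$. By Lemma \ref{L:U}, (\ref{eq:GS}) and (\ref{eq:comb}),
$$\frac1{k!}\,E\big\{(1+Y^2)U[H_\bj]^2\big\}\,\le\,C^{k+1}\sum_{r=0}^kr!\,m^{-r}\pi_r(\bj)^a\,\le\,\frac nR\cdot\frac{(k+1)C^{k+1}}{\pi(\bj)}\,.$$
On ${\cal I}$ we have $1\le R^\gamma(k!\,\pi(\bj)^{a-1})^{-\gamma}$. Therefore
$$\sum_{\bj\in{\cal I}}\frac{C^k}{\pi(\bj)}\,\le\,R^\gamma\sum_k\frac{C^k}{(k!)^\gamma}\Big(\sum_jj^{-1-\gamma(a-1)}\Big)^k\,\le\,C_\gamma n^\gamma\,,$$
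which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:cov}]
Let $A:=U[WW^\dagger]$, $v(u):=\sum_j(1+j^a/m)u_j^2$ and $\bar v:=1+J^a/m$. Lemma \ref{L:U}, applied to $h=(u^\dagger W)(u'^\dagger W)$, gives $E(u^\dagger Au')^2\le Cv(u)v(u')$. Summing over the coordinate vectors $u'$,
\begin{equation}\label{eq:Au}
E|Au|^2\,\le\,CJ\bar v\,v(u)\,.
\end{equation}
By (\ref{eq:comb}) with $\bj=(J)$ we have $J\bar v\le2n/R$. Also $v(\nabla_Wf)\le2|\nabla f|^2$. As $E|\Delta u|^2\le E|Au|^2/n$, the second claim follows.

For the first claim, (\ref{eq:Au}) shows that $\|EA^2\|_\op\le CJ\bar v^2$. Moreover
$$A_{jj'}\,=\,U[W_j]\,U[W_{j'}]-(jj')^{a/2}m^{-2}\sum_{l\le N}Z_l^2\varphi_j(T_l)\varphi_{j'}(T_l)\,.$$
Given $X$, the variable $\sqrt m\,(U[x_j]-\langle X,\varphi_j\rangle)$ is a centered compound Poisson sum. Its cumulant of order $p\ge2$ is $m^{1-p/2}E\{(Z_1\varphi_j(T_1))^p\mid X\}$, which is bounded in modulus by $C_pS^{p/2}$. Hence $\|U[W_j]\|_p\le C_p\sqrt{\bar v}$. Since $\|N\|_p\le C_pm$, we obtain $\|A_{jj'}\|_p\le C_p\bar v$ and thus $\|\,\|A\|_\op\|_p\le C_pJ\bar v$.

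Finally, $J\le n^{(a-1)/a^2}\le n^{1/4}$ and $J^{2a+1}\le R^{1/\beta_1}\le(nm^2)^{\beta_2/\beta_1}$, where $\beta_2<\beta_1$. Therefore
$$J\bar v\,\le\,J\bar v^2\,\le\,2n^{1/4}+2n^{\beta_2/\beta_1}\,.$$
Now apply (\ref{eq:bern}) with a small $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:pert}]
Put $\Delta':=\Delta-dd^\dagger$. On ${\cal E}$ the eigenvalues of $B+t\Delta'$, $0\le t\le1$, lie in $[1/(2C_0),2C_0]$. As $R\ge n^{\beta_\infty}$, we have $\ell\le J$ for large $n$. So $\ell^a\hat\Gamma_{\ell\ell}$ lies in the same interval, and $|\hat a-a|\le C/\log\log n$.

The logarithmic derivatives of $\beta_k$ and of $(a-1)/a$ with respect to $a$ are bounded by $1/(a-1)$. Hence replacing $a$ by $\hat a$ multiplies $\log r_{n,m}(a)$ by a factor $1+O(1/\log\log n)$, uniformly in $m$. The same holds for $\log\omega_a(\bj)$, uniformly in $\bj$. Since $1/\log\log n=o(\delta_n)$, the two inclusions follow.

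Let $P_t$ be the distribution $N(td,B+t\Delta')$ for $W$, so that $P_0$ and $P_1$ correspond to $P$ and $\hat P$. For polynomials $F$,
$$\frac{\partial}{\partial t}\int F\,dP_t\,=\,\int\Big(d^\dagger\nabla_WF+\frac12\langle\Delta',\nabla_W^2F\rangle\Big)dP_t\,.$$
Expansion in the Hermite polynomials of $P_t$ gives $\|\nabla_Wh\|_{P_t}^2\le2C_0K\|h\|_{P_t}^2$ for polynomials of degree at most $K$. Applying this twice, $\|\nabla^2_Wh\|_{P_t}\le2C_0K\|h\|_{P_t}$. For $h\in{\cal P}$ the $(j,l)$th entry of $\nabla_W^2h$ vanishes unless $(j,l)\in{\cal I}$, and $\sum_{(j,l)\in{\cal I}}(\Delta'_{jl})^2\le\Theta^2$. By the product rule we obtain, for $f,h\in{\cal P}$,
\begin{equation}\label{eq:ode}
\Big|\frac\partial{\partial t}\int fh\,dP_t\Big|\,\le\,C\big(K\Theta\|f\|_{P_t}+\sqrt K\,\|\Delta\nabla_Wf\|_{P_t}\big)\|h\|_{P_t}\,.
\end{equation}
Here the mixed term with $dd^\dagger$ has been absorbed into the first summand.

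For $f=h$ the right side of (\ref{eq:ode}) is at most $CK\|h\|_{P_t}^2$. By Gronwall's inequality, all norms $\|\cdot\|_{P_t}$ are equivalent on ${\cal P}$ up to a factor $e^{CK}\preceq1$. This also applies to the components of $\Delta\nabla_Wf$, which belong to ${\cal P}$. Integrating (\ref{eq:ode}) over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:gen}]
Write $w(\bl):=k!\,2^{(a-1)(l_1+\cdots+l_k)}$. Summing geometric series shows that
\begin{equation}\label{eq:wsum}
\sum_\bl C^kw(\bl)^{-\gamma}<\infty\qquad\mbox{for all }C,\gamma>0\,.
\end{equation}
Hence $\#{\cal L}\preceq1$. Each product of blocks in ${\cal J}$ has at most $D$ elements, so $\#{\cal J}\preceq D$ and $|\theta|^2\preceq D$.

Let $X^{(l)}$ be the projection of $X$ onto the span of the $\varphi_j$, $j\in B_l$. By multilinearity,
$$g(X)-\theta^\dagger\xi(X)\,=\,\sum_{\bl\notin{\cal L}}\frac1{k!}\,g^{(k)}\big(0;X^{(l_1)},\ldots,X^{(l_k)}\big)\,.$$
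By H\"older's inequality and (\ref{eq:Da}) with $p=2k$, the summand has an $L_2$-norm of at most $C^{k+1}w(\bl)^{-1/2}$. As $w(\bl)>D^{a-1}$ outside ${\cal L}$, the second claim follows from (\ref{eq:wsum}).

A homogeneous polynomial $h=\sum_{\bj\in\mathbb N^k}b_\bj x_\bj$ satisfies $|\nabla^rh(x)|\le|b|\,\|x\|^{k-r}k!/(k-r)!$. Lemma \ref{L:U} and (\ref{eq:GS}) give
\begin{equation}\label{eq:hom}
E\big\{(1+Y^2)U[h]^2\big\}\,\le\,2^kk!\,|b|^2\,E(GS^k)\,\le\,C^{k+1}(k!)^2|b|^2\,.
\end{equation}
This proves $E|\zeta|^2\preceq D/n$.

Let $A:=U[\xi\xi^\dagger]$ and $|u|=1$. The polynomial $\xi_\bj\,u^\dagger\xi$ has at most $K+1$ homogeneous parts. The part of degree $k+k'$ has a coefficient array of norm at most $1/(k!\,k'!)\le2^{k+k'}/(k+k')!$. By (\ref{eq:hom}), $E(Au)_\bj^2\preceq1$, and so $\|EA^2\|_\op\preceq D$.

Next, $|U[x_\bj]|\le(C_0m^{-1}\sum_{l\le N}|Z_l|)^k$, and $\|m^{-1}\sum_l|Z_l|\,\|_p\le m^{-1}\|N\|_p\|Z_1\|_p\le Cp^{3/2}$. Thus $\|U[x_\bj]\|_p\le C_p^k(k!)^{3/2}$, and the entries of $A$ satisfy $\|A_{\bj\bj'}\|_p\le C_p^K\sqrt{k!\,k'!}$. For $p\ge2$ it follows that
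$$\big\|\,\|A\|_\op\big\|_p\,\le\,C_p^K\sum_{\bj\in{\cal J}}k!\,\le\,C_p^K\,\#{\cal L}\cdot\max\{D,D^{a-1}\}\,\le\,C_p'\sqrt n\,,$$
because $\max\{1,a-1\}/(2a+1)<1/2$. Since $\lambda=n^{\gamma_0}\sqrt{D/n}$, the last claim follows from (\ref{eq:bern}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:fisher}]
If $X$ were observed, the trace would equal $D/\sigma^2$. This gives the first bound in the minimum.

For the second bound we first show that
\begin{equation}\label{eq:diag}
\sum_{j>J}\lambda_j\psi_j(t)^2\,\le\,CJ^{1-a}\qquad\mbox{for almost all }t\,.
\end{equation}
The function $\Psi(u):=u/(1+J^au)$ is operator monotone, so $\Psi(\Gamma)\le\Psi(C_0\Lambda)$. Multiply from both sides by the indicator of an arbitrary Borel set and take traces. This yields, almost everywhere,
$$\sum_j\Psi(\lambda_j)\psi_j^2\,\le\,\sum_j\Psi(C_0j^{-a})\varphi_j^2\,\le\,CJ^{1-a}\,.$$
As $\Psi(\lambda_j)\ge\lambda_j/(1+C_0)$ for $j>J$, (\ref{eq:diag}) follows.

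Let ${\cal F}$ be generated by $N$ and $(T_l,Z_l)_{l\le N}$, whose distribution does not depend on $\theta$. Given ${\cal F}$, the vector $V$ has a distribution $N(w,I-A)$. The matrix $A$ depends only on the time points and satisfies $0\le A\le I$, and $w\sim N(0,A)$ given the time points. Given the time points, the covariance matrix of $(Z_l)_l$ is at least $\tau^2I$, and the covariance of $V_j$ and $Z_l$ is $\sqrt{\lambda_j}\psi_j(T_l)$. Therefore (\ref{eq:diag}) gives $|A|\le\tr A\le CNJ^{1-a}$. Hence
\begin{equation}\label{eq:wA}
\big\|\,|w|^2+|A|\,\big\|_p\,\le\,C_p\,mJ^{1-a}\,.
\end{equation}

Let $\phi$ be the density of $\varepsilon$. The conditional density of $Y$ is $p_\theta(y)=E(\phi(y-g_\theta(X))\mid{\cal F})$. With $F_y(V):=-\phi'(y-g_\theta(X))$ we have
$$\tr I(\theta)=E\int\frac{|\nabla_\theta p_\theta(y)|^2}{p_\theta(y)}\,dy\,,\qquad \nabla_\theta p_\theta(y)=E\big(F_y(V)\,V^{(1)}\otimes\cdots\otimes V^{(k)}\mid{\cal F}\big)\,.$$
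Apply Gaussian integration by parts to each of the $k$ factors. A factor is replaced by its block of $w$, or it is paired with another factor, or it acts on $F_y$ through its block of $(I-A)\nabla_V$. A pair contributes an off-diagonal block of $I-A$, which is a block of $-A$ because the blocks of $V$ are disjoint. Since $\|I-A\|_\op\le1$, we obtain
\begin{equation}\label{eq:ibp}
|\nabla_\theta p_\theta(y)|^2\,\le\,C\sum_{r=0}^k\big(|w|^2+|A|\big)^{k-r}\,\big|E(\nabla_V^rF_y\mid{\cal F})\big|^2\,.
\end{equation}

Every partial derivative of $g_\theta$ of order $i$ with respect to $V$ is bounded by $CJ^{-ia/2}(1+\|X\|)^k$. The array $\nabla_V^rF_y$ has $(kJ)^r$ entries. By the chain rule,
$$|\nabla_V^rF_y|\,\le\,CJ^{r(1-a)/2}\,Q\,\phi(y-g_\theta(X))\,,\qquad Q:=(1+\|X\|)^{k^2}(1+|y-g_\theta(X)|)^{k+1}\,.$$
The Cauchy-Schwarz inequality gives $\{E(Q\phi\mid{\cal F})\}^2\le p_\theta(y)\,E(Q^2\phi\mid{\cal F})$. Thus
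$$\int\frac{|E(\nabla_V^rF_y\mid{\cal F})|^2}{p_\theta(y)}\,dy\,\le\,CJ^{r(1-a)}\,E\big((1+\|X\|)^{2k^2}\mid{\cal F}\big)\,.$$
Combining this with (\ref{eq:ibp}), (\ref{eq:wA}) and (\ref{eq:tails}), we conclude that
$$\tr I(\theta)\,\le\,C\sum_{r=0}^k(mJ^{1-a})^{k-r}J^{r(1-a)}\,\le\,CD\,(mJ^{-a})^k\,.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:4}]
Constants may depend on $k$ and $m$. Relabel $\varphi_1,\ldots,\varphi_{3kJ}$ as $\varphi_{b,q,j}$ with $b\in\{0,1,2\}$, $q\le k$ and $j\le J$. Consider the curves
$$x\,=\,\delta\sum_{b=0}^2\sum_{q=1}^ks_{bq}\,\varphi_{b,q,j_{bq}}\,,\qquad \delta:=cJ^{(1-a)/2}\,,$$
with signs $s_{bq}$ and indices $j_{bq}\le J$. For small $c$, every distribution on these curves lies in ${\cal D}_a$. Let $P_*$ be the uniform distribution on them. We call the terms with first index $b$ the $b$th group and write $\bj_b:=(j_{bq})_q$.

For sign arrays $u,v$ indexed by $\{1,\ldots,J\}^k$ put
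$$F_0(x):=\delta^{-k}\sum_\bj v_\bj\prod_q\langle x,\varphi_{0,q,j_q}\rangle\,,\qquad F_b(x):=\delta^{-k}\sum_\bj u_\bj\prod_q\langle x,\varphi_{b,q,j_q}\rangle\,,\quad b=1,2\,.$$
On the above curves $F_0=v_{\bj_0}\prod_qs_{0q}$ and $F_b=u_{\bj_b}\prod_qs_{bq}$. Our hypotheses are
$$g_{u,v}:=\alpha\,(F_1+F_2-F_0)\,,\qquad dP_{u,v}:=\Big\{\frac12(1+F_0F_1)+\frac12(1+F_0F_2)\Big\}\,dP_*\,,$$
where $\alpha:=c'\delta^kJ^{-1/2}$. Call an array good if its operator norm is at most $C_1\sqrt J$. For small $c'$ we have $g_{u,v}\in{\cal G}$ whenever $u$ and $v$ are good.

\emph{Separation.} On $\{F_1\ne F_2\}$ the density of $P_{u,v}$ equals $1$ and $g_{u,v}=-\alpha F_0$. Given an estimator $\hat g$, let $\hat v_\bj$ be the conditional $P_*$-mean of $-\alpha^{-1}\hat g\prod_qs_{0q}$ on the set $\{F_1\ne F_2,\ \bj_0=\bj\}$. This set has $P_*$-measure $1/(2D)$, and $\hat v_\bj$ depends only on the data and on $u$. By Jensen's inequality,
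$$\|\hat g-g_{u,v}\|_{P_{u,v}}^2\,\ge\,\frac{\alpha^2}{2D}\sum_\bj(\hat v_\bj-v_\bj)^2\,.$$
Draw $u$ and $v$ uniformly and independently, and let $v^\bj$ be $v$ with the entry $\bj$ flipped. Let $h_\bj^2=\int(\sqrt p-\sqrt{p'})^2$ be the squared Hellinger distance between the distributions of one subject's data under $(u,v)$ and $(u,v^\bj)$. The total variation distance for $n$ subjects is at most $\sqrt n\,h_\bj$. By (\ref{eq:tensor}), the arrays $u$, $v$ and $v^\bj$ are all good with probability at least $5/8$. As in Assouad's lemma, we pair $v$ with $v^\bj$ and use $(t-1)^2+(t+1)^2\ge2$. This bounds the minimax risk from below by
\begin{equation}\label{eq:assouad}
\frac{\alpha^2}2\Big(\frac58-\max_\bj\big(n\,Eh_\bj^2\big)^{1/2}\Big)\,.
\end{equation}

\emph{Hellinger distance.} By convexity and symmetry it suffices to treat the mixture component $(1+F_0F_1)\,dP_*$. There $F_0=F_1$, so that $Y=\alpha F_2+\varepsilon$. The response and group $2$ are independent of groups $0$ and $1$, and their distribution does not involve $v$. We may therefore reveal group $2$, subtract it from the measurements and discard $Y$.

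Condition on $N$ and the time points. Let $y\in\mathbb R^N$ contain the values of the sum of groups $0$ and $1$ at these points, so that $|y|^2/\tau^2\le t:=CN\delta^2$. With $\Phi$ the density of $N(0,\tau^2I_N)$, the measurements have the density
$$p_v(z)\,=\,\int(1+F_0F_1)\,\Phi(z-y)\,dP_*\,.$$
Each single sign remains symmetric given the indices, so $y$ has mean zero. Jensen's inequality then gives $p_v\ge e^{-t}\Phi$. Moreover
$$p_v-p_{v^\bj}\,=\,2v_\bj D^{-2}\sum_{\bj'}u_{\bj'}\,c_{\bj'}\,,\qquad c_{\bj'}(z):=E_s\Big\{\Phi(z-y_s)\prod_{b\le1,\,q\le k}s_{bq}\Big\}\,.$$
Here $E_s$ averages over the $2k$ signs, and $y_s$ is the value of $y$ for $\bj_0=\bj$ and $\bj_1=\bj'$. For an independent copy $s'$ of $s$,
$$\int\frac{c_{\bj'}^2}\Phi\,=\,E_{s,s'}\Big\{\exp\big(y_s^\dagger y_{s'}/\tau^2\big)\prod_{b\le1,\,q\le k}s_{bq}s'_{bq}\Big\}\,\le\,t^{2k}e^t\,.$$
Indeed, $y_s$ is linear in $s$, so the terms of order below $2k$ in the exponential series do not contribute. Averaging over $u$ removes the mixed terms in $(p_v-p_{v^\bj})^2$. Since $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/p$ and $N$ has all exponential moments,
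$$Eh_\bj^2\,\le\,4D^{-3}\,E\big(t^{2k}e^{2t}\big)\,\le\,CD^{-3}\delta^{4k}\,\le\,CD^{-(2a+1)}\,.$$
Choose $J=\lceil(C'n)^{1/(k(2a+1))}\rceil$ with $C'$ large. Then (\ref{eq:assouad}) is at least $\alpha^2/4\ge cD^{-(a-1+1/k)}$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:1}]
Let $k:=m+1$ and divide $[0,1]$ into intervals $I_1,\ldots,I_k$ of equal length. Let $\psi_q$ be the normalized Legendre polynomial of degree two on $I_q$, extended by zero, and let $V_q:=\langle X,\psi_q\rangle$. For $t\notin I_q$ the covariance $s\mapsto\min\{s,t\}$ is affine on $I_q$ and thus orthogonal to $\psi_q$. Hence $V_q$ is independent of $(X(t))_{t\notin I_q}$, which determines all other $V_{q'}$. By Brownian scaling, $EV_q^2=ck^{-2}$ with an absolute constant $c>0$.

The function $g(x):=L\rho^k(k!)^{-1}\prod_q\langle x,\psi_q\rangle$ belongs to ${\cal G}$, and
$$\|g\|_P^2\,=\,L^2\rho^{2k}(k!)^{-2}(ck^{-2})^k\,\ge\,\exp\{-Cm\log(m+1)\}\,.$$
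For each curve, some interval $I_q$ contains no time point. Given the time points, the sign of $V_q$ is then symmetric and independent of $|V_q|$, the measurements, the other factors and $\varepsilon$. So $g$ and $-g$ generate the same distribution. The bound on the risk follows from $\|\hat g-g\|_P^2+\|\hat g+g\|_P^2\ge2\|g\|_P^2$.
\end{proof}

\end{document}
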